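\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ad}{\operatorname{ad}}

\title{\bf A Lie algebraic criterion for robust stability of homogeneous time delay systems under oscillating perturbations\\ of a given smooth structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A homogeneous time delay system of degree $\mu>1$ is known to remain asymptotically stable under perturbations of degree $\sigma>(\mu+1)/2$ whose coefficients have bounded integrals. We characterise the systems with this property in the whole range $1<\sigma<\mu$. The perturbing functions are assumed homogeneous and smooth, and stability is required irrespective of terms of order higher than $\mu$. From these functions we build a finite-dimensional space of vector fields. Near the origin, every perturbed system is equivalent to a delay free system driven by a bounded input from this space. Conversely, every such input is produced by some perturbation, at any prescribed positive delay. Hence, stability under all these perturbations for one constant positive delay implies it for all bounded time-varying delays. For the usual power estimate of the solutions we obtain a necessary and sufficient Lyapunov condition, in terms of possibly discontinuous first integrals. The condition is solved explicitly for unstructured coefficient matrices when $\sigma<(\mu+1)/2$ and the dimension is at least two.
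\end{abstract}

\section{Introduction}

If the linear approximation of a system vanishes, stability is studied through the homogeneous terms of lowest degree. When this degree exceeds one, the motion near the origin is slow, and the system tolerates both delays and a wide range of oscillating perturbations. For delay free systems, the second effect was established by Aleksandrov \cite{A96}, who corrected the nominal Lyapunov function with the integral of the oscillation. The result was carried over to time delay systems by the Razumikhin method in \cite{AZ12,AAZ16}. Portilla, Alexandrova and Mondi\'e \cite{PAM21} derived the same conditions from a Lyapunov--Krasovskii functional and used it to estimate the solutions. Distributed delays were later treated in \cite{AEF23,AEF24}.

We write the systems in question as
\begin{equation}\label{sys}
\dot x(t)=f(x(t),x(t-h))+\sum_{i=1}^m b_i(t)\,Q_i(x(t),x(t-h)),\qquad x(t)\in\R^n.
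\end{equation}
Here $f$ is homogeneous of degree $\mu>1$, that is, $f(cx,cz)=c^\mu f(x,z)$ for $c>0$, and the vector functions $Q_i$ are homogeneous of degree $\sigma>1$. The perturbation $B(t)Q$ of \cite{AZ12,AAZ16,PAM21} takes this form when the $b_i$ are the entries of $B$. Two classes of bounded coefficients $b=(b_1,\dots,b_m)$ are considered:
\begin{itemize}
\item[$(a)$] the integral $\int_0^t b(s)\,ds$ is bounded;
\item[$(b)$] $\frac1T\int_t^{t+T}b(s)\,ds\to0$ as $T\to+\infty$, uniformly in $t$.
\end{itemize}
Under mild regularity assumptions, and with growth bounds in place of the homogeneity of $Q_i$, the following holds.

\begin{theorem}[\cite{AZ12,AAZ16,PAM21}]\label{th:known}
Let the delay free system
\begin{equation}\label{nominal}
\dot y=f_0(y),\qquad f_0(y)=f(y,y),
\end{equation}
be asymptotically stable. If $b$ is of class $(a)$ and $\sigma>(\mu+1)/2$, or $b$ is of class $(b)$ and $\sigma\ge\mu$, then the trivial solution of \eqref{sys} is asymptotically stable for every constant delay.
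\end{theorem}

This theorem compares two exponents and makes no use of the shape of the $Q_i$. It does not tell whether a given system of lower degree $\sigma$ withstands all perturbations of a class, nor whether the delay then matters. Our aim is to answer these questions. We assume that the $Q_i$ are homogeneous and smooth, and we understand stability irrespective of higher order terms, in the spirit of Malkin \cite{Malkin}. In this setting we prove three results.
\begin{enumerate}
\item For any constant $h>0$, the family of systems \eqref{sys} with $b$ of class $(a)$ is equivalent to the family $\dot y=f_0(y)+\sum_l w_l(t)W_l(y)$ with \emph{arbitrary} bounded $w_l$ (Theorem~\ref{th:equiv}). The finitely many fields $W_l$ are computed from the $Q_i$ by differentiation and do not depend on $h$. Periodic $b$ correspond to constant $w_l$.
\item For each of the two classes, a Lyapunov condition on these fields is necessary and sufficient for a power estimate of the form given in \cite{PAM21} to hold for all $b$ of the class (Theorem~\ref{th:crit}).
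\item For an unstructured matrix $B(t)$, $n\ge2$ and $\sigma<(\mu+1)/2$, we list all systems which satisfy this condition (Theorem~\ref{th:matrix}). A second threshold, $(\mu+2)/3$, appears.
\end{enumerate}

Several of our tools are borrowed. The replacement of a slow delay equation by an ordinary one goes back to Ryabov; see \cite{Driver,Chicone}. The changes of variables are those of higher order averaging and chronological calculus \cite{AS}. Without delay, the generation of Lie brackets by oscillating inputs and the notion of an extended system are found in \cite{SL}, and trajectory approximations are applied to local stability in \cite{MA}. Stacking delayed copies of the state is the classical method of steps. It is used for controllability in \cite{CLM} and for averaging in \cite{SZ}. Lyapunov functions defined by a supremum over trajectories, and their smoothing, come from the theory of differential inclusions \cite{MP,CLS}. What we add is the exact set of fields that delay and oscillation generate together, and the criteria that follow from it.

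Section II contains the definitions. The equivalent delay free system is constructed in Section III, and the criteria are proved in Section IV. Examples and concluding remarks occupy Sections V and VI.

\section{Preliminaries}

The following assumptions hold throughout. We have $1<\sigma<\mu$. The function $f$ is continuous. The functions $Q_i$ are continuously differentiable, and are of class $C^\infty$ near every point $(x,x)$ with $x\ne0$. The coefficient $b$ is bounded and measurable on $\R$. Unless it is said to be constant, the delay is a measurable function $h:\R\to[0,H]$, where $H>0$. Stability of \eqref{nominal} is not assumed.

The Euclidean norm is $\|\cdot\|$, and $\|x_t\|_H=\max_{s\in[t-H,t]}\|x(s)\|$. We set
$$
\nu=\frac{\mu-1}{\sigma-1}>1,\qquad N=\lfloor\nu\rfloor,\qquad d_k=1+k(\sigma-1).
$$
Thus $d_k<\mu$ exactly when $k<\nu$, and $d_{N+1}>\mu$. The symbol $O_k$ denotes a quantity bounded by $C\|x\|^{d_k}$ for small values of the state $x$, uniformly in time.

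\subsection{The vector fields}

A vector field $W$ acts on a function $\Psi$ by $W\Psi=(D\Psi)W$, and $[W,W']=(DW')W-(DW)W'$. The delay is accounted for by a second operation:
\begin{equation}\label{oper}
Q_i\langle W_1,\dots,W_r\rangle(x)=\bigl(W_1\cdots W_r\,Q_i(x,\cdot)\bigr)(x).
\end{equation}
In words, the fields differentiate the delayed argument only, and the two arguments are then set equal.

Let $\W_1$ be the real span of the fields $G_i(x)=Q_i(x,x)$. For $k\ge2$, let $\W_k$ be the real span of
\begin{gather*}
[W,W'],\qquad W\in\W_l,\quad W'\in\W_{k-l},\quad 1\le l<k,\\
Q_i\langle W_1,\dots,W_r\rangle,\qquad W_s\in\W_{k_s},\quad k_1+\dots+k_r=k-1.
\end{gather*}
For instance, $\W_2$ is spanned by the fields $[G_i,G_j]$ and $\frac{\partial Q_i}{\partial z}(x,x)G_j(x)$, where $z$ is the second argument. By induction, $\W_k$ is finite-dimensional, and its elements are smooth on $\R^n\setminus\{0\}$ and homogeneous of degree $d_k$. We call $k$ their \emph{weight}.

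Put $\W=\W_1\oplus\dots\oplus\W_N$ and fix a norm $|\cdot|$ on this space. For a bounded measurable function $Z=Z_1+\dots+Z_N:\R\to\W$, we denote by $\Sigma[Z]$ the delay free system
$$
\dot y=f_0(y)+Z(t,y).
$$
It is called an \emph{extended system} if $Z_1\equiv0$. No condition is imposed on the mean values of $Z_2,\dots,Z_N$.

\subsection{Stability and equivalence}

A \emph{modulus} is a nondecreasing function $\eta\ge0$ with $\eta(s)\to0$ as $s\to0$. An \emph{$\eta$-solution} of \eqref{sys} starts at any instant $t_0$ from a continuous initial function, is absolutely continuous for $t\ge t_0$, and satisfies \eqref{sys} almost everywhere up to an error of norm at most $\eta(\|x_t\|_H)\|x_t\|_H^\mu$. For $\Sigma[Z]$ the admissible error is $\eta(\|y\|)\|y\|^\mu$. Adding terms of order higher than $\mu$ to a system produces $\eta$-solutions.

\begin{definition}\label{def:stab}
System \eqref{sys} has \emph{property} (S) if for every modulus $\eta$ there are $\Delta>0$ and a function $\kappa$ of class $\mathcal{KL}$ such that all $\eta$-solutions with $\|x_{t_0}\|_H<\Delta$ satisfy $\|x(t)\|\le\kappa(\|x_{t_0}\|_H,t-t_0)$. It has \emph{property} (E) if this bound can be taken in the form
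$$
\|x(t)\|\le c_1\|x_{t_0}\|_H\Bigl[1+c_2\|x_{t_0}\|_H^{\mu-1}(t-t_0)\Bigr]^{-\frac1{\mu-1}},\qquad c_1\ge1,\quad c_2>0.
$$
The same terms are used for $\Sigma[Z]$.
\end{definition}

Thus (S) is uniform asymptotic stability and (E) is the estimate of \cite{PAM21}, both taken irrespective of higher order terms.

\begin{definition}\label{def:equiv}
System \eqref{sys} is \emph{equivalent} to $\Sigma[Z]$ if there are $L>0$ and a local change of variables $x=\Phi(t,y)=y+O_1$ with the following property. For every modulus $\eta$ there is a modulus $\eta'$ such that, for solutions which stay in a sufficiently small ball:
\begin{itemize}
\item[(i)] $\Phi$ takes every $\eta$-solution of $\Sigma[Z]$ to an $\eta'$-solution of \eqref{sys}, with an initial function of norm at most $2\|y(t_0)\|$;
\item[(ii)] for every $\eta$-solution of \eqref{sys} there is $t_*\in[t_0,\infty]$ such that
\begin{equation}\label{layer}
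\|x(t)\|\le8\cdot2^{-(t-t_0)/L}\|x_{t_0}\|_H,\qquad t_0\le t\le t_*,
\end{equation}
and for $t\ge t_*$ the solution is the image of an $\eta'$-solution of $\Sigma[Z]$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:transfer}
If \eqref{sys} is equivalent to $\Sigma[Z]$, then each of the properties \textup{(S)}, \textup{(E)} holds for both systems or for neither.
\end{lemma}

\begin{proof}
It suffices to prove the bounds while the solution stays in the small ball, since for small initial data they prevent it from leaving. By (i), both properties pass from \eqref{sys} to $\Sigma[Z]$.

For the converse, put $r=\|x_{t_0}\|_H$. Up to $t_*$ we have \eqref{layer}, and afterwards
$$
\|x(t)\|\le2\kappa\bigl(16r\,2^{-(t_*-t_0)/L},\,t-t_*\bigr).
$$
One of $t_*-t_0$ and $t-t_*$ is at least $(t-t_0)/2$, which gives (S). If $\Sigma[Z]$ has property (E), we use the inequality
$$
\bigl(16r\,2^{-s/L}\bigr)^{1-\mu}\ge(16r)^{1-\mu}+c_2s,\qquad s\ge0,
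$$
which is valid for small $r$. It gives (E) for \eqref{sys}, with the constants $32c_1$ and $c_2$.
\end{proof}

\section{Construction of the equivalent system}

We first remove the delay. Given $b$ and $h$, define $Z_1(t)=\sum_ib_i(t)G_i$ and, for $2\le k\le N$,
\begin{equation}\label{Zk}
Z_k(t)=\sum_{i=1}^m b_i(t)\sum_{r\ge1}\ \sum_{k_1+\dots+k_r=k-1}(-1)^r
\int Q_i\langle Z_{k_1}(s_1),\dots,Z_{k_r}(s_r)\rangle\,ds_1\cdots ds_r,
\end{equation}
where the integral is over $t-h(t)\le s_r\le\dots\le s_1\le t$. We call $Z=Z_1+\dots+Z_N$ the \emph{reduced field} of $b$. It takes values in $\W$, is bounded in terms of $\sup\|b\|$ and $H$, and vanishes whenever $b$ does.

\begin{lemma}\label{lem:reduce}
Let $Z$ be the reduced field of $b$. The small solutions of $\dot\zeta=Z(t,\zeta)$ satisfy
\begin{equation}\label{invar}
\sum_ib_i(t)Q_i\bigl(\zeta(t),\zeta(t-h(t))\bigr)=Z(t,\zeta(t))+O_{N+1}.
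\end{equation}
Moreover, system \eqref{sys} is equivalent to $\Sigma[Z]$, with $\Phi$ the identity.
\end{lemma}

\begin{proof}
Fix $t$ and put $x=\zeta(t)$. On $[t-H,t]$ we have $\zeta=x+O_1$, so the pair $(x,\zeta)$ stays in a cone where the $Q_i$ are smooth. Starting with $\Psi=Q_i(x,\cdot)$ and $s=t-h(t)$, apply $N$ times the identity
$$
\Psi(\zeta(s))=\Psi(x)-\int_s^t\bigl(Z(s')\Psi\bigr)(\zeta(s'))\,ds'.
$$
By homogeneity, the remainder and the terms of weight greater than $N$ are $O_{N+1}$. The other terms give $Z_1$ and \eqref{Zk}. This proves \eqref{invar}.

Next, let $x(\cdot)$ be any Lipschitz curve on $[t-H,t]$ of norm at most $\rho$, with $\rho$ small, and put $e(s)=\dot x(s)-Z(s,x(s))$. Compare it with the solution $\zeta$ such that $\zeta(t)=x(t)$. Gronwall's inequality gives $\|x-\zeta\|\le C\operatorname{ess\,sup}\|e\|$ on this interval. Since $\|DQ_i\|\le C\rho^{\sigma-1}$ there, \eqref{invar} yields
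\begin{equation}\label{defect}
\Bigl\|\sum_ib_i(t)Q_i\bigl(x(t),x(t-h(t))\bigr)-Z(t,x(t))\Bigr\|
\le C\rho^{\sigma-1}\operatorname*{ess\,sup}_{[t-H,t]}\|e\|+C\rho^{d_{N+1}}.
\end{equation}
Note also that if $\|\dot x\|\le C\rho^\sigma$ on $[t-H,t]$, then continuity and homogeneity of $f$ give
\begin{equation}\label{fdiag}
f\bigl(x(t),x(t-h(t))\bigr)=f_0(x(t))+o(\rho^\mu).
\end{equation}

To prove (i), extend an $\eta$-solution $x$ of $\Sigma[Z]$ to $[t_0-H,t_0]$ by the equation $\dot x=Z(t,x)$. We have $\|\dot x\|\le C\|x\|^\sigma$, so $\|x_t\|_H\le2\|x(t)\|$ in a small ball. Also $\|e\|\le C\|x\|^\mu$. By \eqref{defect} and \eqref{fdiag}, the error in \eqref{sys} is $o(\|x_t\|_H^\mu)$.

To prove (ii), let $x$ be an $\eta$-solution of \eqref{sys}. Set $L=(N+2)H$ and $\rho(t)=\max_{[t-L,t]}\|x\|$. Fix $t\ge t_0+L$ and write $\rho=\rho(t)$. For $j=0,\dots,N$,
$$
\|e\|\le C\rho^\mu+C\rho^{d_{j+1}}\quad\text{a.e. on }[t-(N+1-j)H,\,t].
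$$
Indeed, for $j=0$ this is immediate from \eqref{sys}, and \eqref{defect} gives the induction step. Hence $\|e\|\le C\rho^\mu$ on $[t-H,t]$. Using \eqref{defect} once more, together with \eqref{fdiag}, we get
\begin{equation}\label{reduced}
\dot x(t)=f_0(x(t))+Z(t,x(t))+o(\rho(t)^\mu)\quad\text{for a.e. }t\ge t_0+L.
\end{equation}

It remains to compare $\rho(t)$ with $\|x(t)\|$. In a small ball, Gronwall's inequality gives $\rho(t_0+L)\le2\|x_{t_0}\|_H$. Let $t_*$ be the first instant $t\ge t_0+L$ at which $\rho(t)\le2\|x(t)\|$, or $\infty$ if there is none. On $[t_0+L,t_*)$ we have $\|x\|<\rho/2$. So $\rho$ does not increase there and is halved over each interval of length $L$, which proves \eqref{layer}.

If $x(t_*)=0$, then $\rho(t_*)=0$ and the solution is zero from then on. Otherwise, as long as $\rho\le3\|x\|$ after $t_*$, we have $\|\dot x\|\le C\|x\|^\sigma$. In a small ball, $\|x\|$ then changes by a factor of at most $5/4$ in time $L$, so that in fact $\rho\le\frac52\|x\|$. By continuity, $\rho\le3\|x\|$ for all $t\ge t_*$. Now \eqref{reduced} shows that $x$ is an $\eta'$-solution of $\Sigma[Z]$.
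\end{proof}

For $U\in\W$, let $e^U$ be the time-one map of the field $U$. It is defined near the origin, $e^U(y)=y+O_1$, and $De^U(y)=I+O(\|y\|^{\sigma-1})$, uniformly for bounded $U$. We write $\ad_U=[U,\cdot\,]$.

\begin{lemma}\label{lem:gauge}
Let $Z:\R\to\W$ be bounded and measurable, and let $U:\R\to\W$ be bounded and Lipschitz. Let $Z'$ be the part of weight at most $N$ of
$$
\sum_{j=0}^{N-1}\ad_U^{\,j}\Bigl(\frac{Z}{j!}-\frac{\dot U}{(j+1)!}\Bigr).
$$
The substitution $x=e^{U(t)}(y)$ turns $\dot x=Z(t,x)+p(t)$ into
\begin{equation}\label{subst}
\dot y=Z'(t,y)+\bigl(I+O(\|y\|^{\sigma-1})\bigr)p(t)+O_{N+1}.
\end{equation}
If $Z$ is the reduced field of $b$, then \eqref{sys} is equivalent to $\Sigma[Z']$.
\end{lemma}

\begin{proof}
Write $T_sW=(De^{sU})^{-1}\,W\circ e^{sU}$. Variation of constants gives
$$
\dot y=T_1Z-\int_0^1T_s\dot U\,ds+(De^U)^{-1}p.
$$
Since $\frac{d}{ds}T_sW=T_s[U,W]$, Taylor's formula in $s$ yields \eqref{subst}. Its remainders involve $\ad_U^NZ$ and $\ad_U^N\dot U$, which are $O_{N+1}$.

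Take $p=f_0(x)+o(\|x\|^\mu)$. Then \eqref{subst} shows that the substitution and its inverse take $\eta$-solutions of one of $\Sigma[Z]$, $\Sigma[Z']$ to $\eta'$-solutions of the other. The last assertion now follows from Lemma~\ref{lem:reduce}.
\end{proof}

Written by weights, the relation between $Z$, $Z'$ and $U$ is triangular:
\begin{equation}\label{triang}
\dot U_k=Z_k-Z'_k+P_k,\qquad k=1,\dots,N.
\end{equation}
Here $P_1=0$, and $P_k\in\W_k$ is a polynomial in $U_l,\dot U_l,Z_l$ with $l<k$.

We now turn to the converse direction. The key fact is that each field of $\W_k$ can be produced exactly, with no terms of lower weight, using a single constant delay.

\begin{lemma}\label{lem:pulse}
Let $h>0$ be constant, $2\le k\le N$ and $W\in\W_k$. There is a compactly supported $C^\infty$ coefficient $b$, with $\int b=0$, such that for each $\lambda\ge0$ the flow of the reduced field of $\lambda b$ across the support of $b$ is
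$$
x\mapsto x+\lambda^kW(x)+O_{k+1}.
$$
\end{lemma}

\begin{proof}
\emph{Step 1: lifting $W$.} Consider variables $\xi_0,\xi_1,\ldots\in\R^n$ near the diagonal $\xi_0=\xi_1=\dots\ne0$. All functions below depend on finitely many of them. Write $\partial_j=\partial/\partial\xi_j$ and introduce the fields
$$
X_i^j=Q_i(\xi_j,\xi_{j+1})\,\partial_j,\qquad j\ge0.
$$
Let $\mathcal L_k$ be the span of their iterated brackets with $k$ entries. We say that a function $F$ \emph{lifts} $W\in\W_k$ if $F\partial_0\in\mathcal L_k$ and $F(x,x,\dots)=W(x)$. We claim that every $W$ has a lift. For weight one, $Q_i(\xi_0,\xi_1)$ lifts $G_i$.

Let $F$ lift $W\in\W_k$. The shifted fields $F^j=F(\xi_j,\xi_{j+1},\dots)\partial_j$ belong to $\mathcal L_k$. Put $\hat F=\sum_{j\ge1}F^j$; only finitely many terms act on any given function $\Psi$. For $j\ge1$, the field $F^j$ does not depend on $\xi_0$, so $[F^j,\Psi\partial_0]=(F^j\Psi)\partial_0$. Therefore
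$$
\Psi\partial_0\in\mathcal L_l\quad\Longrightarrow\quad(\hat F\Psi)\partial_0\in\mathcal L_{k+l}.
$$
Moreover, by the chain rule,
$$
(\hat F\Psi)(x,z,z,\dots)=\frac{\partial}{\partial z}\bigl[\Psi(x,z,z,\dots)\bigr]\,W(z).
$$
It follows that if $F_1,\dots,F_r$ lift $W_1,\dots,W_r$, then $\hat F_1\cdots\hat F_r\,Q_i(\xi_0,\xi_1)$ lifts $Q_i\langle W_1,\dots,W_r\rangle$. Likewise, if $F,F'$ lift $W,W'$, then the coefficient of $\partial_0$ in
$$
[F\partial_0,F'\partial_0]+(\hat FF'-\hat F'F)\,\partial_0
$$
lifts $[W,W']$. The claim follows by induction and linearity.

\emph{Step 2: generating the lift.} Let $F$ lift the given $W$. Choose $J$ such that $F\partial_0$ is a combination of brackets of the $X_i^j$ with $j<J$. We use the classical commutator formula \cite{MM}: an iterated group commutator of the time-$\epsilon$ flows of $k$ smooth fields equals the identity plus $\epsilon^k$ times the corresponding bracket, up to $O(\epsilon^{k+1})$, uniformly on compact sets. By homogeneity, flows of fixed duration at distance $r$ from the origin are rescaled copies of flows with $\epsilon=r^{\sigma-1}$.

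Concatenate one commutator for each bracket in $F\partial_0$, absorbing its coefficient into one of the entries, and reparametrise time. We obtain $C^\infty$ functions $u_i^j$, supported in $(0,h)$ and with zero integrals, such that the time-$h$ map of
\begin{equation}\label{chain}
\frac{d\xi}{ds}=\sum_{i}\sum_{j<J}u_i^j(s)X_i^j(\xi),\qquad \xi=(\xi_0,\dots,\xi_J),
\end{equation}
is $\xi\mapsto\xi+(F(\xi),0,\dots,0)+O_{k+1}$.

\emph{Step 3: returning to the delay system.} Define $b_i(s-jh)=u_i^j(s)$ for $s\in[0,h]$ and $0\le j<J$, and put $b=0$ elsewhere. Let $Z$ be its reduced field, and let $\zeta$ solve $\dot\zeta=Z(t,\zeta)$ with $\zeta(t)=x$ for $t\le-(J-1)h$. By \eqref{invar}, the functions $\xi_j(s)=\zeta(s-jh)$ satisfy \eqref{chain} up to $O_{N+1}$. Since $\xi_j(0)=x+O_1$,
$$
\zeta(h)-x=\sum_{j=0}^{J-1}\bigl(\xi_j(h)-\xi_j(0)\bigr)=F(\xi(0))+O_{k+1}=W(x)+O_{k+1}.
$$
This is the assertion for $\lambda=1$. For $\lambda>0$, formula \eqref{Zk} shows that the reduced field of $\lambda b$ is $c^{-1}Z(t,cx)$ with $c^{\sigma-1}=\lambda$, and the general case follows.
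\end{proof}

We call such a coefficient a \emph{pulse} for $W$.

\begin{lemma}\label{lem:realise}
Let $h>0$ be constant. Let $Z':\R\to\W$ and $\beta:\R\to\R^m$ be bounded and measurable, with $Z'_1=\sum_i\beta_iG_i$. There is a bounded $C^\infty$ coefficient $b$ such that $\int_0^t(b-\beta)\,ds$ is bounded and \eqref{sys} is equivalent to $\Sigma[Z']$. If $Z'$ is constant and $\beta=0$, then $b$ can be taken periodic.
\end{lemma}

\begin{proof}
Let $W^1,\dots,W^d$ consist of bases of $\W_2,\dots,\W_N$ and their negatives, and let $b^1,\dots,b^d$ be pulses for them. Let $\chi$ be a smooth scalar bump function with integral one. After translations, these functions are supported in subintervals of $(h,T)$, for some $T$, at distances greater than $h$ from each other. On $[0,T]$ put
$$
b(t)=\chi(t)\int_0^T\beta(s)\,ds+\sum_{l=1}^d\lambda_lb^l(t),\qquad\lambda_l\ge0.
$$
By \eqref{Zk}, an interval of length $h$ on which $b=0$ erases the dependence of the reduced field $Z$ on earlier values of $b$. Hence the flow $\phi$ of $Z$ over $[0,T]$ is the composition of the flows of the separate terms.

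Let $\phi'$ be the flow of $Z'$ over $[0,T]$, and solve \eqref{triang} with $U(0)=0$. By \eqref{subst} with $p=0$, we have $\phi=e^{U(T)}\circ\phi'+O_{N+1}$. Therefore, for $k\le N$,
\begin{equation}\label{mismatch}
U_l(T)=0\ \text{ for all }l<k\quad\Longrightarrow\quad\phi-\phi'=U_k(T)+O_{k+1}.
\end{equation}

We choose the $\lambda_l$ so that $U(T)=0$. Start with all $\lambda_l=0$. Then $U_1(T)=0$, because $\int_0^T(b-\beta)\,ds=0$. Suppose that the pulses of weight less than $k$ have been chosen so that $U(T)$ has no component of weight less than $k$. Switch on the pulses of weight $k$, with
$$
\sum_{W^l\in\W_k}\lambda_l^kW^l=-U_k(T),\qquad\lambda_l^k\le C|U_k(T)|.
$$
Every factor of $\phi$ has the form $x+O_1$, with derivative $I+O(\|x\|^{\sigma-1})$. So, by Lemma~\ref{lem:pulse}, the new pulses add $-U_k(T)+O_{k+1}$ to $\phi$. After this change $\phi-\phi'=O_{k+1}$. Applying \eqref{mismatch} to the weights $1,\dots,k$ in turn, we see that the new $U(T)$ has no component of weight at most $k$. After the step $k=N$ we have $U(T)=0$.

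At each step, $b$, $Z$, $U$ and $\dot U$ are bounded in terms of $\sup|Z'|$ and $\sup\|\beta\|$ only. Repeat the construction on every interval $[jT,(j+1)T]$, $j\in\mathbb Z$. The resulting $U$ is bounded and Lipschitz, so Lemma~\ref{lem:gauge} gives the equivalence. The integral of $b-\beta$ over each of these intervals is zero. If $Z'$ is constant and $\beta=0$, the same $b$ serves on all of them.
\end{proof}

We arrive at the main result of this section.

\begin{theorem}\label{th:equiv}
Let the assumptions of Section II hold.
\begin{enumerate}
\item For every bounded measurable delay and every $b$ of class $(a)$, system \eqref{sys} is equivalent to an extended system. If the delay is constant and $b$ is periodic, the extended system can be taken time-invariant.
\item For every constant $h>0$ and every extended system, there is a $C^\infty$ coefficient $b$ of class $(a)$ for which \eqref{sys} is equivalent to it. If the extended system is time-invariant, $b$ can be taken periodic.
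\end{enumerate}
\end{theorem}

\begin{proof}
For the first statement, apply Lemma~\ref{lem:gauge} to the reduced field with $U(t)=\sum_i\bigl(\int_0^tb_i\,ds\bigr)G_i$. Then $Z_1'=0$. In the periodic case the reduced field is periodic, and we solve \eqref{triang} successively, taking for $Z'_k$ the mean value of $Z_k+P_k$. Then $U$ is periodic, $Z'$ is constant, and $Z_1'=0$ because $b$ has zero mean. The second statement is Lemma~\ref{lem:realise} with $\beta=0$.
\end{proof}

Combining Theorem~\ref{th:equiv} with Lemma~\ref{lem:transfer}, we obtain the following.

\begin{corollary}\label{cor}
Fix a constant $h>0$ and one of the properties \textup{(S)}, \textup{(E)}.
\begin{enumerate}
\item System \eqref{sys} has the property for all $b$ of class $(a)$ if and only if all extended systems have it. In that case \eqref{sys} has it for all such $b$ and all bounded measurable delays.
\item System \eqref{sys} has the property for all periodic $b$ with zero mean if and only if all time-invariant extended systems have it.
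\item Some periodic $b$ with zero mean gives \eqref{sys} the property if and only if some time-invariant extended system has it.
\end{enumerate}
\end{corollary}

None of these conditions depends on the value of $h>0$. The last one is a criterion of vibrational stabilisability, a notion studied for delay free systems in \cite{BBM}. The case $h=0$ is covered by replacing $Q_i(x,z)$ with $G_i(x)$ and $f$ with $f_0$. Operation \eqref{oper} then disappears, and the answers may change.

\begin{remark}\label{rem:unstable}
Theorem~\ref{th:equiv} also detects instability of \eqref{sys} itself, with no terms added. Let $h>0$ be constant and $\sigma\le(\mu+1)/2$. Suppose that $\W_2$ contains a field $\psi(x)v$, where $v$ is a unit vector and $\psi(v)>0$. Take $K$ large. Within a small ball, the $\eta$-solutions of $\Sigma[K\psi v]$ cannot leave a narrow cone around $v$, and in this cone $v^T\dot y\ge\|y\|^{d_2}$. Hence those which start in the cone leave the ball.

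Let $b$ be the corresponding periodic coefficient. A solution of \eqref{sys} with the constant initial function $rv$ equals $rv+o(r)$ on $[t_0,t_0+5L]$. If it stayed in the ball, \eqref{layer} would give $t_*\le t_0+5L$, and $y(t_*)$ would lie in the cone, a contradiction. Thus the trivial solution is unstable, whatever $f$ is.
\end{remark}

\section{Conditions for the estimate of the solutions}

\subsection{Perturbations of a given structure}

Fix one of the two classes, and put $k_0=2$ for class $(a)$ and $k_0=1$ for class $(b)$. The elements of the spaces $\W_k$ with $k_0\le k<\nu$ are called \emph{fast fields}, since their degree is less than $\mu$. Let $F_1,\dots,F_s$ be the union of bases of these spaces. If $\nu$ is an integer, the fields of $\W_\nu$ have degree exactly $\mu$. Otherwise we put $\W_\nu=\{0\}$.

An \emph{$(M,\eps)$-curve} is an absolutely continuous curve in $\R^n\setminus\{0\}$ such that
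$$
\|\dot y-f_0(y)-Y(t,y)\|\le\eps\|y\|^\mu\quad\text{a.e.}
$$
for some measurable $Y(t)\in\W_\nu$ with $|Y(t)|\le M$. When $\nu$ is not an integer, $M$ plays no role. We use functions $V$ on $\R^n\setminus\{0\}$ such that
\begin{equation}\label{V}
V(cx)=cV(x)\quad(c>0),\qquad\|x\|\le V(x)\le\alpha\|x\|.
\end{equation}

\begin{theorem}\label{th:crit}
Under the assumptions of Section II, the following statements are equivalent.
\begin{enumerate}
\item For one constant delay $h>0$, system \eqref{sys} has property \textup{(E)} for every $C^\infty$ coefficient $b$ of the class.
\item System \eqref{sys} has property \textup{(E)} for every bounded measurable delay and every $b$ of the class.
\item For each $M>0$ there are $\alpha,\eps>0$ and a function $V$, not necessarily continuous, which satisfies \eqref{V}, is constant along the trajectories of every fast field, and does not increase along $(M,\eps)$-curves.
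\item For each $M>0$ there are $\alpha,\eps>0$ such that, for each $K>0$, some $V\in C^\infty(\R^n\setminus\{0\})$ satisfies \eqref{V} and
\begin{equation}\label{HJ}
\nabla V^T(f_0+Y)+K\sum_{l=1}^s|\nabla V^TF_l|+\eps\|\nabla V\|\le0
\end{equation}
on the unit sphere, for all $Y\in\W_\nu$ with $|Y|\le M$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication $2\Rightarrow1$ is trivial.

$1\Rightarrow3$. Fix $M$. An \emph{$\eps$-path} is a finite concatenation of compact arcs, each of which is an $(M,\eps)$-curve or a trajectory of a fast field. Let $V_\eps(x)$ be the supremum of the norms of the endpoints of $\eps$-paths starting at $x$, the trivial path included. Dilations preserve paths up to a rescaling of time, and fast arcs can be reversed. Hence, if $V_\eps$ is bounded on the unit sphere for some $\eps$, it has all the required properties.

Suppose that it is unbounded for every $\eps$. Then for each integer $j\ge1$ there is a $(1/j)$-path from the unit sphere to a point of norm greater than $j$. We modify this path arc by arc. A fast arc, written as $\dot y=W(y)$ on $[0,1]$, is replaced with a solution of $\dot y=f_0(y)+W(y)/\theta$ on $[0,\theta]$. An $(M,1/j)$-curve is translated so that it starts at the end of the preceding modified arc. By Gronwall's inequality, all the displacements tend to zero with $\theta$. For small $\theta$ we thus get a curve $y_j:[0,T_j]\to\R^n\setminus\{0\}$ with
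$$
\|y_j(T_j)\|>j\|y_j(0)\|,\qquad\|\dot y_j-f_0(y_j)-Z^j(t,y_j)\|\le\tfrac2j\|y_j\|^\mu.
$$
Here $Z^j$ is bounded, has only components of weight at least $k_0$, and its component in $\W_\nu$ has norm at most $M$.

The rescaled curve $r_jy_j\bigl(r_j^{\mu-1}(t-t_j)\bigr)$ satisfies the same inequalities, with the component of weight $k$ multiplied by $r_j^{\mu-d_k}$. Choose $r_j$ successively so small that the fast components have norm at most $1/j$, and that the norms of the rescaled curves range over intervals $[a_j,A_j]$ with $A_{j+1}<a_j\to0$. Choose $t_j\to\infty$ so that their time intervals are disjoint. Let $Z'$ equal the rescaled $Z^j$ on these intervals and zero elsewhere.

Define a modulus by $\eta=2/j$ on $[a_j,a_{j-1})$, where $a_0=\infty$. All the rescaled curves are $\eta$-solutions of $\Sigma[Z']$. Their initial values tend to zero and their growth factors are unbounded, so $\Sigma[Z']$ does not have property (E).

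We can write $Z'_1=\sum_i\beta_iG_i$, with $\beta=0$ for class $(a)$, and with $\beta$ bounded and tending to zero as $|t|\to\infty$ for class $(b)$. Hence the coefficient $b$ given by Lemma~\ref{lem:realise} belongs to the class. By Lemma~\ref{lem:transfer}, this contradicts statement 1.

$3\Rightarrow4$. Fix $M$, the corresponding $\alpha,\eps,V$, and $K$. For $\|x\|=1$ consider the vectors
\begin{equation}\label{dirs}
v=f_0(x)+Y(x)+\sum_lw_lF_l(x)+p,\qquad|Y|\le M,\quad|w_l|\le K,\quad\|p\|\le\eps/2.
\end{equation}
We claim that there is $\delta>0$, common to all these $x$ and $v$, such that
\begin{equation}\label{mono}
V(z+\theta v')\le V(z)\quad\text{if }\|z-x\|<\delta,\ \ \|v'-v\|<\delta,\ \ 0<\theta<\delta.
\end{equation}
Indeed, put $z'=e^{\theta w_1F_1}\circ\dots\circ e^{\theta w_sF_s}(z)$, so that $V(z')=V(z)$. Traverse the segment from $z'$ to $z+\theta v'$ in time $\theta$. Its points are $x+O(\delta)$ and its velocity is $f_0(x)+Y(x)+p+O(\delta)$. For small $\delta$ it is therefore an $(M,\eps)$-curve, which proves the claim.

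Properties \eqref{V} and \eqref{mono} pass to the lower semicontinuous envelope $V_*$ of $V$, which is a Borel function. Let $\varrho$ be a smooth probability density on the $n\times n$ matrices, supported close to the identity, and put
$$
V_K(x)=2\int V_*(Ax)\varrho(A)\,dA.
$$
For invertible $S$ we have $V_K(Sx)=2|\det S|^{-n}\int V_*(Ax)\varrho(AS^{-1})\,dA$. This is smooth in $S$, so $V_K$ is smooth away from the origin. If the support of $\varrho$ is small enough, then $V_K$ satisfies \eqref{V} with $3\alpha$, and \eqref{mono} with $z=Ax$, $v'=Av$ gives $\nabla V_K(x)^Tv\le0$. Maximising over $w_l$ and $p$ in \eqref{dirs}, we obtain \eqref{HJ} with $\eps/2$. The constants $3\alpha$ and $\eps/2$ do not depend on $K$.

$4\Rightarrow2$. By Theorem~\ref{th:equiv} for class $(a)$, and by Lemma~\ref{lem:reduce} for class $(b)$, system \eqref{sys} is equivalent to $\Sigma[Z]$ with
$$
Z(t)=\sum_lw_l(t)F_l+Y(t),
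$$
where the $w_l$ are bounded, $Y(t)\in\W_\nu$ and $|Y(t)|\le M$ for some $M$. Take the corresponding $\alpha$ and $\eps$.

Consider a nonzero $\eta$-solution of $\Sigma[Z]$ on a compact time interval, inside a ball where $\eta\le\eps/2$. It stays away from the origin, since $\|\dot y\|\le C\|y\|$. So we can choose $K$ greater than all the values $|w_l(t)|\,\|y(t)\|^{\deg F_l-\mu}$. For the corresponding $V$, Euler's identity gives $\|\nabla V\|\ge V/\|y\|$. By \eqref{HJ} and homogeneity,
$$
\frac{dV}{dt}\le-\frac\eps2\|\nabla V\|\,\|y\|^\mu\le-\frac\eps2\,\alpha^{1-\mu}V^\mu.
$$
Integrating and using \eqref{V}, we find
\begin{equation}\label{final}
\|y(t)\|\le\alpha\|y(t_0)\|\Bigl[1+\frac{(\mu-1)\eps}2\|y(t_0)\|^{\mu-1}(t-t_0)\Bigr]^{-\frac1{\mu-1}}.
\end{equation}
This bound does not involve $K$, so for small initial values it holds for all $t\ge t_0$. Lemma~\ref{lem:transfer} completes the proof.
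\end{proof}

\begin{remark}\label{rem:smooth}
Suppose that \eqref{nominal} has a positive definite $C^1$ Lyapunov function $V_0$, homogeneous of degree $\gamma$, such that for $x\ne0$
$$
\nabla V_0^Tf_0<0,\qquad\nabla V_0^TW=0\quad\text{for all }W\in\W_k,\quad k_0\le k\le N.
$$
Then statement 3 holds with a multiple of $V_0^{1/\gamma}$. A function satisfying the first condition exists whenever \eqref{nominal} is asymptotically stable \cite{Rosier}. For class $(a)$ and $\sigma>(\mu+1)/2$ we have $N=1$, so the second condition is void, in agreement with Theorem~\ref{th:known}.
\end{remark}

\begin{remark}
The proof gives two further facts. First, the implication $4\Rightarrow2$ for class $(b)$ uses only the boundedness of $b$. Thus, for $\sigma<\mu$, property (E) for all coefficients of class $(b)$ implies it for all bounded coefficients. Second, if $\nu$ is not an integer, then \eqref{final} and the proof of Lemma~\ref{lem:transfer} give (E) with $c_1=32\alpha$ and $c_2=(\mu-1)\eps/2$. Only the radius $\Delta$ depends on $b$, on the delay and on the modulus.
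\end{remark}

\subsection{Unstructured coefficient matrices}

We now solve the conditions for the system in the form studied in \cite{AZ12,PAM21}:
\begin{equation}\label{matrix}
\dot x(t)=f(x(t),x(t-h))+B(t)Q(x(t),x(t-h)),
\end{equation}
where all entries of $B$ are free. The functions $Q_i$ of \eqref{sys} are now the products $Q^je_i$ of the components of $Q$ with the coordinate vectors.

\begin{theorem}\label{th:matrix}
Let the assumptions of Section II hold, let $n\ge2$, let $h>0$ be constant, and let \eqref{nominal} be asymptotically stable. If $Q(x,x)\equiv0$, then \eqref{matrix} has property \textup{(E)} for every bounded $B$. If $Q(x,x)\not\equiv0$, then:
\begin{enumerate}
\item Property \textup{(E)} fails for some $B$ of class $(b)$.
\item For $\sigma<(\mu+1)/2$, property \textup{(E)} holds for all $B$ of class $(a)$ if and only if
$$
\sigma>\frac{\mu+2}3,\qquad\frac{\partial Q}{\partial z}(x,x)\equiv0,\qquad Q(x,x)=q(x)v,
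$$
where $v$ is a constant vector, and $q>0$ and $\nabla q^Tf_0<0$ for $x\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $Q(x,x)\equiv0$, then $\W=\{0\}$ and Remark~\ref{rem:smooth} applies. Otherwise, let $q$ be a component of $Q(x,x)$ which does not vanish identically.

If $q(x_0)\ne0$, the field $q(x)x_0\in\W_1$ moves $x_0$ along its ray. No function satisfying \eqref{V} is constant on this trajectory. Theorem~\ref{th:crit} gives the first statement.

For the second, we have $\nu>2$, so the fields of $\W_2$ are fast. Suppose that $V$ satisfies statement 3 of Theorem~\ref{th:crit}. The space $\W_2$ contains
\begin{equation}\label{tangent}
[qe_i,qe_j]=q\Bigl(\frac{\partial q}{\partial x_i}e_j-\frac{\partial q}{\partial x_j}e_i\Bigr).
\end{equation}
Where $q\ne0$, Euler's identity gives $\nabla q\ne0$, and these fields span the tangent space to the level set of $q$. Hence $V$ is locally constant on the nonzero level sets.

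Let $\Omega$ be a connected component of the cone $\{q\ne0\}$. The set $\Omega\cap\{|q|=1\}$ is connected, being the image of $\Omega$ under $x\mapsto x/|q(x)|^{1/\sigma}$. Therefore $V=c|q|^{1/\sigma}$ on $\Omega$. As $V(x)\ge\|x\|$, the cone $\Omega$ has no boundary point other than the origin, and so $\Omega=\R^n\setminus\{0\}$. The same argument applies to every nonzero component of $Q(x,x)$, so all of them are multiples of $V^\sigma$. Changing the sign of $q$ if necessary, we get $Q(x,x)=q(x)v$ with $q>0$, and $V=cq^{1/\sigma}$ is smooth.

Monotonicity of $V$ along $(M,\eps)$-curves now gives $\nabla q^Tf_0<0$. The fields $q\,\frac{\partial Q^j}{\partial z_l}(x,x)\,e_i$ belong to $\W_2$ and must annihilate $q$ for every $i$. Hence $\frac{\partial Q}{\partial z}(x,x)\equiv0$.

Suppose that $\nu\ge3$. Then $\W_3$ also annihilates $q$. For $\nu>3$ this is because its fields are fast. For $\nu=3$ it is because $M$ is arbitrary, so that $\nabla q^T(f_0+Y)\le0$ for all $Y\in\W_3$. Thus, for each field $W$ in \eqref{tangent} and each $l$,
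$$
0=[qe_l,W]\,q=-q\,W\Bigl(\frac{\partial q}{\partial x_l}\Bigr).
$$
So $\nabla q$ is constant on $\{q=1\}$. This is impossible, since $\nabla q^Tx=\sigma$ on this set and the set meets opposite rays. Hence $\nu<3$, that is, $\sigma>(\mu+2)/3$.

Conversely, under the stated conditions $N=2$ and $\W_2$ is spanned by the fields \eqref{tangent}. Remark~\ref{rem:smooth} applies with $V_0=q$.
\end{proof}

The borderline value $\sigma=(\mu+1)/2$ is covered by Theorem~\ref{th:crit}. At this value as well as below it, Remark~\ref{rem:unstable} gives a destabilising periodic matrix $B$ with zero mean as soon as $Q$ and $\partial Q/\partial z$ are both nonzero at some point $(x,x)$.

\section{Examples}

In this section $h>0$ is constant.

\medskip\noindent\textbf{Example 1.} Consider the system of \cite{PAM21}, with $\mu$ an odd integer and $\sigma$ an integer, $2\le\sigma<\mu$:
\begin{align*}
\dot x_1(t)&=x_2^\mu(t)+b_1(t)x_1^\sigma(t-h),\\
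\dot x_2(t)&=-x_1^\mu(t)-x_2^\mu(t-h)+b_2(t)x_2^\sigma(t).
\end{align*}
Its nominal system is asymptotically stable \cite{PAM21}. The space $\W_2$ is spanned by $x_1^{2\sigma-1}e_1$. By Remark~\ref{rem:unstable}, for $\sigma\le(\mu+1)/2$ a periodic perturbation with zero mean destabilises the system, however small the delay is. If the term with $b_1$ is absent, then $\W_k=\{0\}$ for all $k\ge2$. In that case property (E) holds for every $b_2$ of class $(a)$ and every such $\sigma$.

\medskip\noindent\textbf{Example 2.} With the same exponents, let
$$
\dot x(t)=-x^\mu(t)+b(t)\bigl[x^\sigma(t)+(x(t-h)-x(t))^\sigma\bigr].
$$
Operation \eqref{oper} vanishes for $1\le r<\sigma$, and $Q\langle G,\dots,G\rangle=\sigma!\,x^{\sigma^2}$ for $r=\sigma$. Thus $\W_2=\dots=\W_\sigma=\{0\}$, while $\W_{\sigma+1}$ is spanned by $x^{\sigma^2}$. For $\mu<\sigma^2$ the only extended system is $\dot y=-y^\mu$. For $\mu\ge\sigma^2$ the unstable equation $\dot y=-y^\mu+2y^{\sigma^2}$ is an extended system.

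Hence each of (S) and (E) holds for all $b$ of class $(a)$ if and only if $\sigma>\sqrt\mu$. For $\mu=99$ this requires $\sigma\ge10$, whereas Theorem~\ref{th:known} requires $\sigma\ge51$. The example also shows that fields of arbitrarily high weight can be decisive.

\medskip\noindent\textbf{Example 3.} Continuity cannot be required in statement 3 of Theorem~\ref{th:crit}. Let $n=2$, $m=1$, $\mu>9$ and
$$
X(x)=(x_1-x_2,\ x_1+x_2)^T,\qquad f(x,z)=-\|z\|^{\mu-1}\bigl(x+X(x)\bigr),\qquad Q(x,z)=x_2^2\|z\|^2X(x).
$$
Here $\sigma=5$ and $\nu>2$. By induction, every field of $\W$ is the product of $X$ and a polynomial divisible by $x_2$.

Let $\vartheta\in[0,\pi)$ be the polar angle modulo $\pi$, and put $V=\|x\|e^{\pi-\vartheta}$. This function is constant along the spirals of $X$ in each open half-plane, and the fields of $\W$ vanish on the axis $x_2=0$. Along an $(M,\eps)$-curve with $\eps<1/2$ we have $\frac d{dt}\ln V\le(2\eps-1)\|y\|^{\mu-1}<0$ off the axis. The axis is crossed only clockwise, and $V$ then jumps down. So (E) holds for all $b$ of both classes.

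On the other hand, $x_2^4\|x\|^4X\in\W_2$ is a fast field. Any function in statement 3 is therefore a positive multiple of $\|x\|e^{-\vartheta}$ in each open half-plane. Such a function cannot be continuous across both half-axes.

\medskip\noindent\textbf{Example 4.} Let $m=1$, $Q(x,z)=\|z\|^{\sigma-1}z$ and $\sigma\le(\mu+1)/2$. Then $\W_2$ contains $-K\|x\|^{2\sigma-2}x$, and for large $K$ the corresponding extended system has property (E). By Corollary~\ref{cor}, a periodic coefficient with zero mean stabilises \eqref{sys}, whatever $f$ is. Without delay $\W_k=\{0\}$ for $k\ge2$, and no coefficient of class $(a)$ changes property (S) or (E).

\section{Concluding remarks}

For smooth homogeneous perturbing functions, and up to terms of order higher than $\mu$, the joint effect of a delay and of oscillations with bounded integrals is that of arbitrary bounded inputs along the fields of $\W_2,\dots,\W_N$. The inequality $\sigma>(\mu+1)/2$ says that this list is empty. When it is not, the fields give necessary and sufficient conditions for stability under the whole class, and these conditions are the same for all positive delays. We have not computed the attraction radius $\Delta$. Explicit Lyapunov--Krasovskii functionals that estimate it in the range $\sigma\le(\mu+1)/2$ remain to be constructed.

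\end{document}
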